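# The Price of Depth: Optimal Hardness of Margin Maximization in Linear Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient flow on a homogeneous classifier is biased toward stationary points of a max-margin problem. In deep networks these points need not be optimal, and it has remained open how much of the optimal margin any efficient training method can guarantee. We determine the answer for linear networks of every depth $L\ge3$. With $K$ classes, solving the convex two-layer problem and refactoring its solution loses a factor $O(K^{L/2-1})$. We prove that achieving the factor $K^{L/2-1-\varepsilon}$ is NP-hard for every $\varepsilon>0$, even at unlimited width. Cross-entropy training with weight decay is likewise NP-hard to approximate within $K^{1-2/L-\varepsilon}$. For binary diagonal and convolutional networks on $d$ inputs, the optimal factor is $d^{L/2-1}$, again up to an arbitrarily small change in the exponent. The same argument shows that the sparsest separating halfspace is NP-hard to approximate within $d^{1-\varepsilon}$. Our reductions are deterministic, produce polynomially bounded integer data, and do not use the PCP theorem.

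## 1 Introduction

Margin maximization is the standard account of which classifier gradient descent selects. On separable data, logistic regression converges in direction to the max-margin separator (Soudry et al., 2018). Fully connected deep linear networks do the same when there are two classes (Ji & Telgarsky, 2019). For general homogeneous networks, global minimizers of the weakly regularized loss approach the maximum normalized margin, which in turn controls generalization bounds (Wei et al., 2019).

What is known about training itself is weaker. Gradient flow approaches Karush–Kuhn–Tucker (KKT) points of the max-margin problem (Lyu & Li, 2020), and such points can fail to be optimal (Vardi et al., 2022). The difficulty already arises without activations. Deep diagonal and convolutional linear networks lead to non-convex $\ell_{2/L}$ problems (Gunasekar et al., 2018), and fully connected networks with many classes lead to their matrix analogue.

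None of this excludes an approximate guarantee. Reaching half of the optimal margin would be enough for most purposes, and hardness of exact optimization does not rule that out. *How much of the maximum margin can an efficient algorithm guarantee in a deep network, and how does the answer depend on depth?*

### 1.1 Contributions

We answer this question for the three standard linear architectures, with upper and lower bounds whose exponents match.

**Many classes: each layer beyond the second costs a factor $\sqrt K$.** For fully connected networks, a convex program approximates the maximum margin within $2K^{L/2-1}$ (Proposition 3.1). Lowering the exponent by any constant is NP-hard (Theorem 3.2). The same instances give polynomial-factor hardness for cross-entropy training with weight decay (Theorem 3.3).

**Two classes: the same law holds in the input dimension.** For diagonal and convolutional networks, the optimal exponent of $d$ is $L/2-1$ (Theorem 3.4). We also obtain the optimal hardness factor $d^{1-\varepsilon}$ for minimizing the number of features used by a separating halfspace.

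**Mechanism: sparse and flat solutions cannot be told apart.** All our lower bounds follow from one gap theorem for linear systems in $N$ nonnegative variables (Theorem 4.1). It is NP-hard to distinguish systems that have a Boolean solution with $N^\delta$ ones from systems whose approximate solutions are all spread over $N^{1-2\delta}$ coordinates.

### 1.2 Related Work

Ge et al. (2011) proved that $\ell_p$ minimization is strongly NP-hard for $p<1$. Chen et al. (2019) proved hardness of additive approximation for objectives with concave penalties. For $p=0$, Amaldi & Kann (1998) ruled out factors $2^{\log^{1-\varepsilon}d}$ unless NP has quasi-polynomial algorithms. Our factors are polynomial, have optimal exponents, and assume only $\mathrm P\ne\mathrm{NP}$. To our knowledge, no polynomial-factor hardness was known for $0<p<1$.

Hardness results for fitting a network typically restrict its connections or its width (Abrahamsen et al., 2021; Bertschinger et al., 2023). Here the width is free and fitting the data is a linear program, so the difficulty comes entirely from the norm. Garrod et al. (2026) use the Schatten form of the multiclass margin problem to exhibit suboptimal local optima on orthogonal inputs. We work with the same form, and use the fact, central to their large-depth analysis, that rank two suffices to separate any number of classes.

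The closest precedent for our reduction is due to Umans (1999), who created polynomial gaps by encoding witnesses with dispersers; see also Ta-Shma et al. (2007). There, a circuit in the instance does the decoding. Writing its gates as linear inequalities can give a polynomial gap for $p=0$, but it permits exponentially small entries, which cost almost nothing when $p>0$. Tables of codeword evaluations also underlie the polynomial-factor hardness of the closest vector problem announced by OpenAI (2026), where the constraints are over a finite field. Barto & Kozik (2022) decode locally consistent lists of constant size without the PCP theorem.

We use the expanders of Guruswami et al. (2009), whose linearity in characteristic two was noted by Cheraghchi (2010). We also use the relaxations of Sherali & Adams (1990), and the conditioning step familiar from rounding such hierarchies (Barak et al., 2011). The new ingredient is a decoding argument that needs consistency among only eight table entries at a time and tolerates inverse-polynomial errors.

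## 2 Background

**Linear networks.** A network with $L$ layers and parameters $\theta$ computes a linear predictor $W$. We write $\|\theta\|^2$ for the sum of squares of all parameters. Each architecture assigns to $W$ a spectrum $\sigma(W)\in\mathbb R_{\ge0}^r$.

- *Fully connected.* Here $W=W_L\cdots W_1\in\mathbb R^{K\times d}$, with arbitrary hidden widths. The spectrum consists of the singular values, and $r=\min(K,d)$.
- *Diagonal.* The layers are vectors in $\mathbb R^d$, and $W$ is their entrywise product. Here $\sigma_j=|W_j|$ and $r=d$.
- *Convolutional.* The layers are vectors in $\mathbb R^d$, and $W$ is their circular convolution times $d^{-(L-1)/2}$. The unitary Fourier transform $\widehat W$ is then the entrywise product of the transforms of the layers. Here $\sigma_j=|\widehat W_j|$ and $r=d$.

**Margins.** Let $\mathcal D$ be a linearly separable dataset with rational entries. A multiclass predictor with rows $w_c$ has margin
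$$\min_{(x,y)\in\mathcal D}\ \min_{c\ne y}\ \langle w_y-w_c,x\rangle .$$
For the other two architectures, $y=\pm1$ and the margin is $\min_{(x,y)}y\langle W,x\rangle$. The *normalized margin* $\gamma(\theta)$ is the margin divided by $\|\theta\|^L$, and $\gamma^*$ is its maximum over all networks of the given architecture and depth.

**Representation cost.** Put
$$p=\frac2L,\qquad C(W)=\sum_j\sigma_j(W)^p .$$
The smallest value of $\|\theta\|^2$ among networks computing $W$ is $L\,C(W)$ (Lemma A.1). By homogeneity,
$$\gamma^*=(L\,C^*)^{-L/2},\qquad C^*=\min\{C(W): W\text{ has margin at least }1\}. \tag{1}$$
This is a convex problem for $L=2$. We study fixed $L\ge3$, where $p\le2/3$.

## 3 Approximating the Margin of Deep Linear Networks

We first give a simple algorithm. We then show that its exponent is optimal, for multiclass and for binary problems in turn.

### 3.1 Two Layers Give a Baseline

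**Proposition 3.1.** *For each of the three architectures, a polynomial-time algorithm finds parameters with*
$$\gamma(\theta)\ge\frac{\gamma^*}{2\,r^{L/2-1}}.$$

The proof, in App. A.1, is a standard comparison of norms. The algorithm finds the predictor that a two-layer network would prefer and splits it into $L$ balanced factors. Its choice of predictor does not depend on $L$, so one might expect a method that uses the depth to do much better.

### 3.2 No Efficient Algorithm Beats the Baseline

**Theorem 3.2.** *Fix $L\ge3$ and $\varepsilon\in(0,1/2)$. Consider separable datasets with $K$ classes in dimension $K+2$, whose entries are integers bounded by a polynomial in $K$. Given such a dataset and a number $g>0$, it is NP-hard to distinguish the following cases.*

*(i) Some fully connected depth-$L$ network of hidden width at most $K^\varepsilon$ has $\gamma(\theta)\ge g$.*

*(ii) Every fully connected depth-$L$ network, of any width, has $\gamma(\theta)<g/K^{L/2-1-\varepsilon}$.*

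See App. A.2 for the proof. The optimal approximation factor is thus $\sqrt K$ at depth three and $K$ at depth four, up to $K^\varepsilon$.

The theorem covers every training method that runs for polynomially many steps at polynomial precision, whatever its initialization, step sizes or normalization. A randomized method that beat the bound with probability $1/2$ would give $\mathrm{NP}=\mathrm{RP}$, since its output would certify case (i).

The hardness does not require the limit of vanishing regularization. Consider the training objective
$$\mathcal L_\lambda(\theta)=\sum_{(x,y)\in\mathcal D}\log\sum_{c=1}^K e^{\langle w_c-w_y,x\rangle}+\lambda\|\theta\|^2 .$$

**Theorem 3.3.** *Fix $L\ge3$ and $\varepsilon\in(0,1/3)$. For fully connected networks of unrestricted width and $\lambda=1/(10LK)$, it is NP-hard to approximate $\min_\theta\mathcal L_\lambda(\theta)$ within a factor $K^{1-2/L-\varepsilon}$.*

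This is proved in App. A.3.

### 3.3 Diagonal and Convolutional Networks Are Hard with Two Classes

With two classes, an optimal fully connected predictor has rank one, and (1) reduces to a support vector machine. The other two architectures admit no such simplification.

**Theorem 3.4.** *Fix $L\ge3$ and $\varepsilon\in(0,1/2)$. On separable binary datasets in $\mathbb R^d$ with polynomially bounded integer entries, it is NP-hard to approximate:*

*(i) $\gamma^*$ for diagonal networks, within $d^{L/2-1-\varepsilon}$;*

*(ii) $\gamma^*$ for convolutional networks, within $d^{L/2-1-\varepsilon}$;*

*(iii) the least number of nonzero weights in a separating halfspace, within $d^{1-\varepsilon}$.*

App. A.4 contains the proof. Proposition 3.1 matches the first two exponents. The third is optimal because any separator uses at most $d$ features.

## 4 The Mechanism: Unsatisfiability Forces a Flat Spectrum

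Among spectra of total mass one, a single spike has cost $1$, while a flat spectrum has cost $r^{1-p}$. The two-layer objective treats these as equal, which accounts for the loss in Proposition 3.1. We now show that distinguishing the two extremes is NP-hard.

### 4.1 A Gap Between Sparse and Flat Solutions

**Theorem 4.1.** *For every $\delta\in(0,1)$, a polynomial-time algorithm maps a 3-CNF formula to integers $N,T$ and a set $\mathcal A$ of at most $N^2$ vectors in $\{0,\pm1\}^{N+1}$, with coordinates indexed $0,\dots,N$. Both $N$ and $T$ are polynomially bounded, $N$ is at least the size of the formula, and the following hold.*

*(i) If the formula is satisfiable, some $u\in\{0,1\}^{N+1}$ with $u_0=1$ and at most $N^\delta$ ones satisfies $\langle a,u\rangle=0$ for all $a\in\mathcal A$.*

*(ii) Suppose the formula is unsatisfiable and $u\in\mathbb R^{N+1}$ satisfies*
$$u_0=1,\qquad u_j\ge-1/T\ \ (1\le j\le N),\qquad|\langle a,u\rangle|\le1/T\ \ (a\in\mathcal A). \tag{2}$$
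*Then there is a set $F\subseteq\{1,\dots,N\}$ such that*
$$0<u_j\le N^{\delta-1}\ \ (j\in F),\qquad\sum_{j\in F}u_j\ge N^{-\delta}.$$

We prove this in App. A.5. In case (ii), for every $p\in[0,1]$,
$$\sum_{j\in F}u_j^p\ \ge\ N^{(1-\delta)(1-p)}\sum_{j\in F}u_j\ \ge\ N^{1-p-2\delta}. \tag{3}$$
One linear system therefore serves all depths, as well as the sparsity objective $p=0$.

### 4.2 The Hash Table Framework

Fix an integer $m\ge1$. Let $n$ be the least power of two that is at least $8$, $m$ and the size of the formula. After adding unused variables, the formula has exactly $n$ variables and at most $n$ clauses. Set
$$\eta=n^{-5},\qquad q=n^{m+7},\qquad R=n^{m^2},\qquad\Gamma=\mathbb F_q^m,\qquad Q=|\Gamma|=n^{m^2+7m}.$$
Lemma A.2 supplies $\mathbb F_2$-linear maps $\varphi_s:\mathbb F_2^n\to\Gamma$, indexed by *hash seeds* $s\in\mathbb F_q$, such that
$$\frac1q\sum_{s\in\mathbb F_q}|\varphi_s(A)|\ge(1-\eta)|A|\qquad\text{for all }A\subseteq\mathbb F_2^n\text{ with }|A|\le R. \tag{4}$$
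For large $m$, these maps are almost injective on sets of size $Q^{1-O(1/m)}$, although there are only $Q^{1/m}$ seeds.

We add one *clause seed* $s$ for each clause. Its map $\varphi_s$ reads the variables of that clause and places them in $\Gamma$ by an injective $\mathbb F_2$-linear map.

A *cell* is a pair $(I,s)$, where $I$ is one of the $2n-1$ dyadic subintervals of $\{1,\dots,n\}$ and $s$ is a seed of either kind. The *table* of an assignment $z\in\mathbb F_2^n$ has value $\varphi_s(z_I)$ in cell $(I,s)$. Here $z_I$ agrees with $z$ on $I$ and vanishes elsewhere.

**Definition 4.2 (Valid tables and consistent families).** A *partial table* assigns values in $\Gamma$ to a set of cells. It is *valid* if both of the following hold:

- it is a restriction of the table of some $z\in\mathbb F_2^n$;
- for every clause seed $s$, its value in cell $(\{1,\dots,n\},s)$, if assigned, satisfies that clause.

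A *consistent family* gives, for every set $S$ of at most eight cells, a distribution $\mu_S$ on valid partial tables with domain $S$. Whenever $S\subseteq S'$, each event depending only on $S$ must have probabilities under $\mu_S$ and $\mu_{S'}$ that differ by at most $\eta$.

Validity can be checked by Gaussian elimination, because $z$ need not satisfy the other clauses. Restrictions of valid partial tables are valid.

### 4.3 Short Lists Decode to a Satisfying Assignment

**Proposition 4.3.** *Suppose that in some consistent family, every cell $\ell$ has a list of at most $R/4$ values whose total probability under $\mu_{\{\ell\}}$ is at least $1-\eta$. Then the formula is satisfiable.*

The proof, in App. A.6, moves up the dyadic tree. Suppose that one cell determines the assignment on each half of an interval. The joint distribution of those two cells then defines a random assignment on the whole interval. Its hashes fall in short lists, so by (4) it is concentrated on fewer than $R$ values, and a single seed suffices to decode it. The number of cells needed therefore does not grow with the interval.

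Consequently, an unsatisfiable formula forces some cell to be widely spread. This remains true after conditioning on the values of other cells. Conditioning $m$ times multiplies the spread, while the overhead of eight cells is paid only once. This is what makes the exponent in Theorem 4.1 optimal.

## 5 Conclusion

Unless $\mathrm P=\mathrm{NP}$, the optimal exponent for approximating the margin of a depth-$L$ linear network is $L/2-1$. This holds for multiclass fully connected networks and for binary diagonal and convolutional networks. Any stronger guarantee for efficient training must therefore use assumptions on the data beyond separability.

**Limitations.** Our bounds are worst-case, and the constructed inputs have norms that differ by polynomial factors. The results do not address random data or gradient flow run for unlimited time. Factors smaller than every power of $r$ remain undetermined, and we do not treat nonlinear activations.

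## References

Abrahamsen, M., Kleist, L., and Miltzow, T. Training neural networks is ∃ℝ-complete. *NeurIPS*, 2021.

Amaldi, E. and Kann, V. On the approximability of minimizing nonzero variables or unsatisfied relations in linear systems. *Theoretical Computer Science*, 209, 1998.

Barak, B., Raghavendra, P., and Steurer, D. Rounding semidefinite programming hierarchies via global correlation. *FOCS*, 2011.

Barto, L. and Kozik, M. Combinatorial gap theorem and reductions between promise CSPs. *SODA*, 2022.

Bertschinger, D., Hertrich, C., Jungeblut, P., Miltzow, T., and Weber, S. Training fully connected neural networks is ∃ℝ-complete. *NeurIPS*, 2023.

Chen, Y., Ye, Y., and Wang, M. Approximation hardness for a class of sparse optimization problems. *JMLR*, 20, 2019.

Cheraghchi, M. *Applications of Derandomization Theory in Coding*. PhD thesis, EPFL, 2010.

Dai, Z., Karzand, M., and Srebro, N. Representation costs of linear neural networks: analysis and design. *NeurIPS*, 2021.

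Garrod, C., Keating, J. P., and Thrampoulidis, C. The implicit bias of depth: from neural collapse to softmax codes. arXiv:2605.23087, 2026.

Ge, D., Jiang, X., and Ye, Y. A note on the complexity of $L_p$ minimization. *Mathematical Programming*, 129, 2011.

Grötschel, M., Lovász, L., and Schrijver, A. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

Gunasekar, S., Lee, J. D., Soudry, D., and Srebro, N. Implicit bias of gradient descent on linear convolutional networks. *NeurIPS*, 2018.

Guruswami, V., Umans, C., and Vadhan, S. Unbalanced expanders and randomness extractors from Parvaresh–Vardy codes. *Journal of the ACM*, 56(4), 2009.

Ji, Z. and Telgarsky, M. Gradient descent aligns the layers of deep linear networks. *ICLR*, 2019.

Lyu, K. and Li, J. Gradient descent maximizes the margin of homogeneous neural networks. *ICLR*, 2020.

OpenAI. Ten advances in mathematics and theoretical computer science. Manuscript, 2026.

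Shang, F., Liu, Y., et al. A unified scalable equivalent formulation for Schatten quasi-norms. *Mathematics*, 8, 2020.

Sherali, H. D. and Adams, W. P. A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. *SIAM Journal on Discrete Mathematics*, 3, 1990.

Shoup, V. New algorithms for finding irreducible polynomials over finite fields. *Mathematics of Computation*, 54, 1990.

Soudry, D., Hoffer, E., Nacson, M. S., Gunasekar, S., and Srebro, N. The implicit bias of gradient descent on separable data. *JMLR*, 19, 2018.

Ta-Shma, A., Umans, C., and Zuckerman, D. Lossless condensers, unbalanced expanders, and extractors. *Combinatorica*, 27, 2007.

Umans, C. Hardness of approximating $\Sigma_2^p$ minimization problems. *FOCS*, 1999.

Vardi, G., Shamir, O., and Srebro, N. On margin maximization in linear and ReLU networks. *NeurIPS*, 2022.

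Wei, C., Lee, J. D., Liu, Q., and Ma, T. Regularization matters: generalization and optimization of neural nets v.s. their induced kernel. *NeurIPS*, 2019.

## A Proofs

In A.2–A.4 we apply Theorem 4.1 with $\delta=\varepsilon/(10L)$, so that $1-p-2\delta>0$. By padding the formula, we may assume that $N$ exceeds any constant depending on $L$ and $\varepsilon$.

### A.1 Proof of Proposition 3.1

In each architecture, $\|\sigma(W)\|_1$ is a norm of $W$. We minimize it subject to margin at least one, using the ellipsoid method (Grötschel et al., 1988). Linear programming gives a feasible point of polynomial bit length. This point bounds the search region, and twice this point is the center of a feasible ball of radius $2^{-\mathrm{poly}}$. The optimum is at least $1/(\sqrt2\max\|x\|_2)$. We can therefore find, in polynomial time, a feasible $W$ whose norm is within $3/2$ of the minimum.

Let $W^*$ attain $C^*$. Hölder's inequality and $p\le1$ give
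$$C(W)^{1/p}\le r^{1/p-1}\|\sigma(W)\|_1\le\tfrac32r^{1/p-1}\|\sigma(W^*)\|_1\le\tfrac32r^{1/p-1}(C^*)^{1/p}.$$
Factor $W$ as in Lemma A.1 and apply (1), with $1/p=L/2$. Computing the factors to polynomially many bits loses at most a further factor $4/3$. ∎

### A.2 Proof of Theorem 3.2

**The dataset.** Let $K=N+2$, and write $+$ and $-$ for classes $N+1$ and $N+2$. The input space has orthonormal basis $e_0,\dots,e_N,e_*,e',e''$. We view $\mathcal A$ as lying in the span of $e_0,\dots,e_N$. Put
$$t_y=K^3(y\,e'+e''),\qquad M=8TK^{2L+5}.$$
The following pairs $(x,y)$ are called *tests*:

1. $(e_j,j)$ and $(e_j,+)$, for $1\le j\le N$;
2. $(-e_j,c)$, for $1\le j\le N$ and every class $c\notin\{j,+\}$;
3. $(e_*+a,+)$ and $(e_*+a,-)$, for $a\in\mathcal A\cup\{0\}$.

Each test contributes the example $(Mx+t_y,\,y)$. We add one more example, $(e_0,+)$. There are $O(N^2)$ examples, all with polynomially bounded integer entries.

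**Separability.** Define two columns of $W$ by
$$(We')_c=2c/K^3,\qquad(We'')_c=-c^2/K^3. \tag{5}$$
Then $(Wt_y)_c=y^2-(c-y)^2$, so on $t_y$ the class $y$ beats every other class by at least one. Write $\mathbf 1_c$ for the $c$th basis vector of $\mathbb R^K$. Take (5), set $We_0=\mathbf 1_+/(2M)$, and set all other columns to zero. The test examples have margin at least $1/2$, and the last example has margin $1/(2M)$. The dataset is therefore always separable.

**Satisfiable formulas.** Let $u$ be given by Theorem 4.1(i). Use (5) together with
$$We_0=\mathbf 1_+,\qquad We_j=u_j(\mathbf 1_j+\mathbf 1_+)\ \ (1\le j\le N),\qquad We_*=\mathbf 1_++\mathbf 1_-.$$
For every test $(x,y)$, the entry $y$ of $Wx$ is maximal, possibly with ties. For tests 1 and 2 this follows from $u_j\ge0$. For test 3, class $+$ scores $1+\langle a,u\rangle=1$, class $-$ scores $1$, and class $j\le N$ scores $a_ju_j\le1$. Adding $t_y$ then gives margin at least one. The example $(e_0,+)$ also has margin one.

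The matrix $W$ has $k\le N^\delta+3$ nonzero columns, each of squared norm at most $2$. Its rank is at most $k\le K^\varepsilon$, and Hölder's inequality gives
$$C(W)\le k^{1-p/2}\|W\|_F^p\le2k\le8N^\delta. \tag{6}$$

**Unsatisfiable formulas.** We claim that every $W$ with margin at least one satisfies
$$C(W)\ge N^{1-p-2\delta}-2. \tag{7}$$
We may assume $C(W)\le N$. Every entry of $W$ then has absolute value at most $\sigma_1(W)\le N^{L/2}\le K^L$. Hence $|\langle w_y-w_c,t_y\rangle|\le4K^{L+4}$. For each test $(x,y)$ and every class $c$, it follows that
$$\langle w_y-w_c,x\rangle\ge-\zeta,\qquad\zeta:=\frac{4K^{L+4}}M=\frac1{2TK^{L+1}}. \tag{8}$$
In particular, if $(x,y)$ and $(x,c)$ are both tests, then $|\langle w_y-w_c,x\rangle|\le\zeta$.

Define $v_j=\langle w_+-w_-,e_j\rangle$ for $0\le j\le N$. The last example gives $v_0\ge1$. Test 1 gives $v_j\ge-\zeta$. Comparing test 3 at $a$ and at $0$ gives $|\langle a,v\rangle|\le2\zeta$. Thus $u=v/v_0$ satisfies (2). Let $F$ be the set given by Theorem 4.1(ii).

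Consider the matrix
$$V=\big(\langle w_c-w_-,e_j\rangle\big)_{c,j\in F}.$$
Test 1 gives $|V_{jj}-v_j|\le\zeta$, and test 2 gives $|V_{cj}|\le\zeta$ for $c\ne j$. So $V$ is within $N\zeta$ of $G=\operatorname{diag}(v_j:j\in F)$ in operator norm. Moreover, $V$ differs from a submatrix of $W$ by a matrix of rank at most one. With singular values in decreasing order, Weyl's inequalities give
$$\sigma_{i+1}(G)\le\sigma_i(W)+N\zeta\qquad(1\le i<|F|).$$
Raise this to the power $p$ and sum over $i$. Since $N(N\zeta)^p\le NK^{-2}\le1$,
$$\sum_{i\ge2}\sigma_i(G)^p\le C(W)+1.$$
On $F$ we have $v_j\ge u_j$ and $0<u_j\le1$. The left side is therefore at least $\sum_{j\in F}u_j^p-1$, and (3) proves (7).

**The gap.** For large $N$, the ratio of the bounds (7) and (6) is at least $K^{1-p-4\delta}$. By (1), the corresponding bounds on the normalized margin differ by a factor of at least
$$K^{(1-p-4\delta)L/2}=K^{L/2-1-\varepsilon/5}.$$
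Choose a rational $g$ between $\frac12(8LN^\delta)^{-L/2}$ and $(8LN^\delta)^{-L/2}$. Satisfiable formulas then fall in case (i), with the width bound supplied by Lemma A.1, and unsatisfiable formulas fall in case (ii). ∎

### A.3 Proof of Theorem 3.3

Use the dataset of A.2. If the formula is satisfiable, multiply the predictor in (6) by $t=\log(|\mathcal D|K/\lambda)=O(\log K)$. Its total cross-entropy is at most $|\mathcal D|Ke^{-t}=\lambda$. Lemma A.1 gives
$$\min\mathcal L_\lambda\le\lambda\,(1+8Lt^pN^\delta).$$

Now suppose the formula is unsatisfiable. If $\mathcal L_\lambda(\theta)\le1/10$, the margin is at least one, because $\log(1+e^{-1})>1/10$. Then (7) gives
$$\mathcal L_\lambda(\theta)\ge\lambda L\,(N^{1-p-2\delta}-2).$$
If $\mathcal L_\lambda(\theta)>1/10=\lambda LK$, the same bound holds directly. For large $N$, the ratio between the two cases exceeds $K^{1-p-\varepsilon}$. ∎

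### A.4 Proof of Theorem 3.4

In $\mathbb R^{N+1}$, give the label $+1$ to
$$e_0,\qquad e_0+Te_j\ \ (1\le j\le N),\qquad e_0\pm Ta\ \ (a\in\mathcal A),$$
and the label $-1$ to their negatives. If the formula is satisfiable, the vector $u$ of Theorem 4.1(i) has margin one. It has at most $N^\delta$ nonzero entries, and $C(u)\le N^\delta$.

Separability can be tested by linear programming. A nonseparable dataset reveals that the formula is unsatisfiable, so it suffices to treat separable ones.

If $W$ has positive margin, then $W_0>0$ and $u=W/W_0$ satisfies (2). For an unsatisfiable formula, (3) then has two consequences:

- taking $p=0$, the vector $W$ has at least $N^{1-2\delta}$ nonzero entries;
- if the margin is at least one, then $W_0\ge1$ and $C(W)\ge N^{1-p-2\delta}$.

The first proves (iii). A bias term does not help, since the dataset is symmetric. The second, together with (1), gives a margin gap of $N^{(1-p-3\delta)L/2}\ge N^{L/2-1-\varepsilon/5}$, which proves (i).

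For (ii), let $d=2N+3$ and define orthonormal vectors $f_0,\dots,f_N\in\mathbb R^d$ by
$$f_j(k)=\sqrt{2/d}\,\cos\big(2\pi(j+1)k/d\big),\qquad0\le k<d.$$
Replace each input $x$ above by $\sum_jx_jf_j$. The margin of $W\in\mathbb R^d$ equals the margin of $v=(\langle W,f_j\rangle)_j$ on the original data. We have
$$|\widehat W_{j+1}|=|\widehat W_{d-j-1}|\ge|v_j|/\sqrt2.$$
Hence $C(W)\ge2^{1-p/2}\sum_j|v_j|^p$, with equality for $W=\sum_jv_jf_j$. The convolutional and diagonal values of $\gamma^*$ thus differ by a factor depending only on $L$.

It remains to make the data integral. Round the entries to multiples of $N^{-L-1}$, moving each input by at most $N^{-L}$ in Euclidean norm. Since $\|W\|_2\le C(W)^{1/p}\le\|\theta\|^L$, every normalized margin changes by at most $N^{-L}$. Both thresholds in the gap are $\Omega(N^{-L/2})$, so the gap survives up to a constant factor. Multiply the inputs by $N^{L+1}$ and test separability as before. ∎

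### A.5 Proof of Theorem 4.1

**The system.** We use the notation of Section 4.2. Let $\Lambda$ be the number of cells, so that $\Lambda+1\le n^{m+9}$. Introduce a variable $u_\alpha$ for every valid partial table $\alpha$ with at most $m+7$ cells. The empty table is coordinate $0$. For every valid $\alpha$ with at most $m+6$ cells and every cell $\ell$ outside its domain, include the equation
$$u_\alpha-\sum_yu_{\alpha\cup\{\ell\mapsto y\}}=0, \tag{9}$$
where the sum runs over valid extensions. Let $\mathcal A$ be the set of coefficient vectors of these equations.

The number of variables is at most
$$(\Lambda Q+1)^{m+7}\le N:=n^\kappa,\qquad\kappa=(m+7)(m^2+8m+9).$$
Add unused variables until there are $N+1$. There are at most $N\Lambda\le N^2$ equations. Choose the constant $m$ so large that
$$(m+9)(m+7)\le\delta\kappa,\qquad6m\le\delta\kappa,\qquad m(m^2-1)\ge(1-\delta)\kappa. \tag{10}$$
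Finally, set
$$\tau=\frac\eta{4Q},\qquad T=\frac{24\,Q^7(Q+2)}{\eta\,\tau^m}.$$
Both $N$ and $T$ are integers bounded by polynomials in $n$, and the system can be written down in polynomial time.

**Proof of (i).** Let $z$ satisfy the formula. Set $u_\alpha=1$ if $\alpha$ is a restriction of the table of $z$, and set every other variable to zero. All these restrictions are valid, and (9) holds. There is one nonzero variable for each domain, so there are at most $(\Lambda+1)^{m+7}\le N^\delta$ of them.

**Proof of (ii).** Let $u$ satisfy (2), and replace its negative entries by zero. Each equation (9) has at most $Q+1$ terms, so it now holds up to an error of $(Q+2)/T$. The positive entries are unchanged.

*Claim.* Suppose $\alpha$ has fewer than $m$ cells and $u_\alpha\ge\tau^m$. Then there are a cell $\ell$ outside its domain and a set of valid extensions $\beta=\alpha\cup\{\ell\mapsto y\}$ such that
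$$\tau u_\alpha\le u_\beta\le\frac8R\,u_\alpha\ \ \text{for each }\beta,\qquad\sum_\beta u_\beta\ge\frac\eta4\,u_\alpha. \tag{11}$$

To prove the claim, let $S$ be a set of at most eight cells. Give weight $u_\beta/u_\alpha$ to each valid extension $\beta$ of $\alpha$ with domain $\operatorname{dom}\alpha\cup S$. Restricting these extensions to $S$ defines a measure $\nu_S$ on valid partial tables with domain $S$.

Let $S\subseteq S'$. We pass from $S$ to $S'$ by adding at most eight cells, and each addition involves at most $Q^7$ equations. The marginal of $\nu_{S'}$ on $S$ therefore differs from $\nu_S$ in $\ell_1$ by at most
$$\frac{8Q^7(Q+2)}{Tu_\alpha}\le\frac\eta3.$$
Since $\nu_\varnothing$ has mass one, every $\nu_S$ has mass within $\eta/3$ of one. Let $\mu_S$ be its normalization. Then $\|\mu_S-\nu_S\|_1\le\eta/3$, so $(\mu_S)$ is a consistent family by the triangle inequality.

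The formula is unsatisfiable. By Proposition 4.3, there is a cell $\ell$ whose $R/4$ most likely values have total probability below $1-\eta$. This cell lies outside $\operatorname{dom}\alpha$, since otherwise its value would be deterministic. Each of its remaining values has probability at most $4/R$, and together they have probability more than $\eta$. Discarding those of probability below $\eta/(2Q)$ leaves total probability at least $\eta/2$. Since $\frac12\mu_{\{\ell\}}\le\nu_{\{\ell\}}\le2\mu_{\{\ell\}}$, the corresponding extensions satisfy (11). This proves the claim.

Start from the empty table and apply the claim recursively for $m$ levels. This is allowed because every table at level $i$ has $u_\alpha\ge\tau^i$. The leaves of the resulting tree are distinct partial tables, since any two disagree in the cell where their paths separate. Let $F$ be the set of leaves. By (10), (11) and $n\ge8$,
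$$0<u_\beta\le(8/R)^m\le n^{-m(m^2-1)}\le N^{\delta-1}\qquad(\beta\in F),$$
$$\sum_{\beta\in F}u_\beta\ge(\eta/4)^m\ge n^{-6m}\ge N^{-\delta}.\qquad∎$$

### A.6 Proof of Proposition 4.3

Write $Y_{I,s}$ for the value in cell $(I,s)$, and $B_{I,s}$ for its list. Define
$$\Delta_0=0,\qquad\Delta_{h+1}=8\Delta_h+17\eta,$$
so that $\Delta_h\le3\eta\,8^h$. We prove the following statement by induction on $h$.

*For every dyadic interval $I$ of length $2^h$, there are a hash seed $s_I$ and a map $D_I:\Gamma\to\mathbb F_2^n$ such that, for every seed $s$ of either kind,*
$$\mu_{\{(I,s_I),(I,s)\}}\Big[Y_{I,s}\ne\varphi_s\big(D_I(Y_{I,s_I})\big)\Big]\le\Delta_h. \tag{12}$$

**Base case.** Let $I=\{i\}$, and let $e_i$ be the $i$th basis vector of $\mathbb F_2^n$. Applying (4) to $\{0,e_i\}$ gives a hash seed $s_I$ with $\varphi_{s_I}(e_i)\ne0$. Set $D_I(0)=0$, and $D_I(y)=e_i$ for $y\ne0$. A valid partial table agrees with the table of some $z$, and $D_I(Y_{I,s_I})=z_I$ for that $z$. Thus the event in (12) never occurs.

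**Inductive step.** Let $I$ have halves $I'$ and $I''$, both satisfying (12) with $\Delta=\Delta_h$. Define
$$S_*=\{(I',s_{I'}),(I'',s_{I''})\},\qquad Z=D_{I'}(Y_{I',s_{I'}})+D_{I''}(Y_{I'',s_{I''}}).$$
The vector $Z$ is a function of the values on $S_*$. For a seed $s$, let
$$S_s=S_*\cup\{(I',s),(I'',s),(I,s)\}.$$

Take any $S\supseteq S_s$ with at most eight cells. Under $\mu_S$, validity gives $Y_{I,s}=Y_{I',s}+Y_{I'',s}$. By consistency, the error event in (12) has probability at most $\Delta+\eta$ for each half. Since $\varphi_s$ is linear,
$$\mu_S\big[Y_{I,s}\ne\varphi_s(Z)\big]\le2\Delta+2\eta. \tag{13}$$

We also have $\mu_{S_s}[Y_{I,s}\notin B_{I,s}]\le2\eta$. Combining this with (13) and passing to $S_*$ gives
$$\mu_{S_*}\big[\varphi_s(Z)\notin B_{I,s}\big]\le2\Delta+5\eta.$$
The distribution of $Z$ here is the same for every $s$, so Lemma A.3 applies. It gives a hash seed $s_I$ and a map $D_I$ with
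$$\mu_{S_*}\big[D_I(\varphi_{s_I}(Z))\ne Z\big]\le4\Delta+11\eta. \tag{14}$$

Now fix any seed $s$ and let $S=S_s\cup S_{s_I}$, which has at most eight cells. Under $\mu_S$, the event in (14) has probability at most $4\Delta+12\eta$. Apply (13) to both $s$ and $s_I$. Outside an event of probability at most $8\Delta+16\eta$, we obtain
$$D_I(Y_{I,s_I})=Z\qquad\text{and}\qquad Y_{I,s}=\varphi_s(Z).$$
Passing to the cells in (12) adds $\eta$, which completes the induction.

**The root.** Take $I=\{1,\dots,n\}$, for which $\Delta_h\le3\eta n^3$. Draw $Y$ from $\mu_{\{(I,s_I)\}}$ and put $z=D_I(Y)$. For a clause seed $s$, validity ensures that $Y_{I,s}$ satisfies the clause. By (12) and consistency, $z$ violates that clause with probability at most $3\eta n^3+\eta\le4\eta n^3$. There are at most $n$ clauses, and $4\eta n^4=4/n<1$. Hence some value of $z$ satisfies all of them. ∎

### A.7 Supporting Lemmas

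**Lemma A.1 (From Gunasekar et al., 2018; Shang et al., 2020; Dai et al., 2021).** *In each of the three architectures, every depth-$L$ network computing $W$ satisfies $\|\theta\|^2\ge L\,C(W)$. Equality is attained by giving each layer the spectrum $\sigma(W)^{1/L}$. In the fully connected case, this requires only hidden width $\operatorname{rank}W$.*

**Lemma A.2 (From Theorem 3.3 of Guruswami et al., 2009).** *Let $E$ be an irreducible polynomial of degree $n$ over $\mathbb F_q$, and let $b,m$ be positive integers. For $s\in\mathbb F_q$ and a polynomial $f$ of degree below $n$, define*
$$\varphi_s(f)=\Big(\big(f^{b^i}\bmod E\big)(s)\Big)_{i=0}^{m-1}\in\mathbb F_q^m.$$
*Then every set $A$ of at most $b^m$ such polynomials satisfies*
$$\sum_{s\in\mathbb F_q}|\varphi_s(A)|\ge\big(q-(n-1)(b-1)m\big)\,|A|.$$

To obtain the maps of Section 4.2, take $b=n^m$ and identify $z\in\mathbb F_2^n$ with the polynomial whose coefficient vector is $z$. Both $q$ and $b$ are powers of two, so each $\varphi_s$ is $\mathbb F_2$-linear. We have $b^m=R$ and $nbm/q=mn^{-6}\le\eta$, which gives (4). The field and the polynomial $E$ can be constructed in deterministic polynomial time (Shoup, 1990).

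**Lemma A.3.** *Assume (4), with $\eta<1/4$. Let $Z$ be a random element of $\mathbb F_2^n$. Suppose that for every hash seed $s$ there is a set $B_s$ of at most $R/4$ values with $\Pr[\varphi_s(Z)\notin B_s]\le\rho$. Then there are a hash seed $s$ and a map $D:\Gamma\to\mathbb F_2^n$ such that*
$$\Pr\big[D(\varphi_s(Z))\ne Z\big]\le2\rho+\eta.$$

*Proof.* Let $A$ be the set of $z$ for which $\varphi_s(z)\in B_s$ holds for at least half of the hash seeds. Markov's inequality gives $\Pr[Z\notin A]\le2\rho$.

Suppose $A$ has a subset $A'$ of size $R$. For every $s$,
$$|\varphi_s(A')|\le R/4+|\{z\in A':\varphi_s(z)\notin B_s\}|.$$
The right side averages to at most $3R/4$ over $s$, contradicting (4). Hence $|A|<R$.

List $A$ as $z_1,\dots,z_k$ so that the probabilities $\pi_j=\Pr[Z=z_j]$ are nonincreasing, and put $\pi_{k+1}=0$. Let $D_s(y)$ be the first $z_j$ with $\varphi_s(z_j)=y$, or zero if there is none. Let $\omega_j$ be the fraction of hash seeds for which $D_s(\varphi_s(z_j))\ne z_j$.

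For a given $s$, exactly $j-|\varphi_s(\{z_1,\dots,z_j\})|$ of the first $j$ elements are decoded incorrectly. By (4), $\sum_{i\le j}\omega_i\le\eta j$. Summation by parts gives
$$\sum_{j=1}^k\pi_j\omega_j=\sum_{j=1}^k(\pi_j-\pi_{j+1})\sum_{i\le j}\omega_i\le\eta\sum_{j=1}^k\pi_j\le\eta.$$
So for some $s$, the event that $Z\in A$ and $D_s(\varphi_s(Z))\ne Z$ has probability at most $\eta$. Adding $\Pr[Z\notin A]$ completes the proof. ∎
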